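# Decision Making beyond the Exponential Family: Exact Duality and Optimal Posterior Sampling for Bayesian Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian ambiguity set collects the distributions whose posterior expected divergence from a model lies below a tolerance. Dellaporta, O'Hara and Damoulas found an exact dual for the worst-case risk over such a set when the divergence is Kullback–Leibler and the model is a conjugate exponential family. They left other models and other divergences open. We prove an exact dual with two scalar multipliers for every model, posterior and $\phi$-divergence, and we determine when it can be evaluated. All posteriors on a finite data space can be compressed into a fixed number of statistics if and only if $\phi$ is a finite combination of powers and logarithms. The posterior can be replaced by $N$ draws, with a model-free guarantee, if and only if the divergence is bounded. For each bounded divergence we find the minimax error of this replacement up to absolute constants. It does not depend on the dimension of the data, the parameter or the decision.

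## 1. Introduction

A decision maker who fits a model to a small dataset remains uncertain about the data-generating process (DGP). Bayesian inference describes this uncertainty by a posterior. Distributionally Robust Optimisation (DRO) guards against it by minimising the largest risk over an ambiguity set. Dellaporta et al. (2025a) combine the two through Bayesian Ambiguity Sets (BAS), which constrain the posterior expected Kullback–Leibler (KL) divergence to the model.

Their main theorem turns the resulting problem into a single-stage stochastic program. It requires a conjugate exponential family, the KL divergence and a finite moment-generating function (MGF). For other models they obtain an upper bound. They ask for extensions to general models and to $\phi$-divergences, and identify a closed form for the expected divergence as the obstacle to the latter.

We answer both questions and settle when such a closed form exists. Our contributions are:

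1. We prove strong duality for arbitrary models, posteriors and $\phi$-divergences (Theorem 3.3). The model need not be dominated, and $\phi$ need not be finite, smooth or strictly convex. No MGF condition is needed above the minimum tolerance. We also obtain that tolerance and the worst-case distribution.
2. We characterise the divergences for which finitely many posterior statistics determine the problem, and we find the number of statistics to within an additive constant (Theorem 3.7).
3. We characterise the divergences for which posterior sampling works uniformly over models. For each of them, one explicit quantity gives the minimax error up to absolute constants (Theorem 3.8). For smooth divergences the same rate holds for the *relative* error, so the number of draws need not grow as the posterior concentrates (Theorem 3.9).

## 2. Background

Let $\Xi\subseteq\mathbb R^D$ be a Borel data space and $\mathcal P(\Xi)$ its set of distributions. Let $f_x:\Xi\to\mathbb R$ be the Borel cost of decision $x$. A model is any Markov kernel $\theta\mapsto P_\theta$ from a measurable space $\Theta$ to $\Xi$. The posterior $\Pi$ is any probability measure on $\Theta$, and $P_n\triangleq\mathbb E_\Pi[P_\theta]$ is the posterior predictive.

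A *generator* is a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. Put
$$\phi_\infty\triangleq\lim_{t\to\infty}\phi(t)/t,\qquad \tilde\phi(t,p)\triangleq p\,\phi(t/p)\quad(p>0),\qquad \tilde\phi(t,0)\triangleq t\phi_\infty,$$
with $0\cdot\infty=0$. For finite measures with densities $q,p$ with respect to a common measure $\mu$, the $\phi$-divergence is $d_\phi(Q\|P)\triangleq\int\tilde\phi(q,p)\,d\mu$. The expected divergence, the ambiguity set and the worst-case risk are
$$
\begin{gathered}
I(Q)\triangleq\mathbb E_\Pi[d_\phi(Q\|P_\theta)],\qquad
\mathcal A_\epsilon\triangleq\{Q\in\mathcal P(\Xi):I(Q)\le\epsilon\},\\
\mathcal R_\epsilon(f)\triangleq\sup\{\mathbb E_Q[f]:Q\in\mathcal A_\epsilon,\ \mathbb E_Q|f|<\infty\}.
\end{gathered}\tag{1}
$$
We set $\sup\emptyset=-\infty$ and $\epsilon_{\min}\triangleq\inf_{\mathcal P(\Xi)}I$.

The closest result is Theorem 3.6 of Dellaporta et al. (2025a). It concerns the KL divergence, a likelihood $p(\xi\mid\eta)=h(\xi)e^{\eta^\top s(\xi)-A(\eta)}$, and a conjugate posterior density $e^{\tau^\top\eta-\nu A(\eta)}/Z(\tau,\nu)$. Let $\hat\eta=\mathbb E_\Pi[\eta]$, $\bar P=P_{\hat\eta}$ and $G=\mathbb E_\Pi[A(\eta)]-A(\hat\eta)$. For $\epsilon\ge G$, under an MGF condition, it states that
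$$\mathcal R_\epsilon(f_x)=\inf_{\gamma>0}\ \gamma(\epsilon-G)+\gamma\ln\mathbb E_{\bar P}\big[e^{f_x/\gamma}\big].\tag{2}$$
Other Bayesian formulations average worst-case risks over the posterior (Shapiro et al., 2023) or centre a kernel ball at a robust predictive (Dellaporta et al., 2025b).

Duality for a divergence ball with a single centre is classical (Hu and Hong, 2013; Ben-Tal et al., 2013; Kuhn et al., 2025). Breuer and Csiszár (2016) extend it to sets of densities defined by a convex integral functional. Their integrand is finite and strictly convex, and the functional attains its minimum at a given reference density. We adopt their integral-functional viewpoint, but (1) can violate the conditions on the integrand, has no given centre, and may contain singular measures. Several reference distributions also appear in averaged Wasserstein constraints (Lau and Liu, 2022) and in intersections of ambiguity sets, whose dual has functional multipliers (Şen et al., 2026).

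An average of KL divergences reduces to a divergence from the geometric mean (Heskes, 1998), and an average of $\alpha$-divergences to one from a power mean (Amari, 2007). Tang et al. (2026) use these identities as surrogates for other generators. Theorem 3.7 identifies all generators with an exact finite reduction.

On the sampling side, Li (2026) studies draws of $\xi$ from the centre of a $\phi$-divergence ball, whereas we draw $\theta$. Carmel and Krauthgamer (2026) give dimension-free uniform-sampling coresets for averages of squared Hilbert distances. Hilbert space arguments of this kind apply to total variation, Hellinger and Jensen–Shannon. A general $\phi$-divergence is not a squared distance, and its rate can be slower than $N^{-1/2}$.

## 3. Bayesian Ambiguity Sets with a General Divergence

### 3.1 The Expected Divergence

Write $P_\theta=\ell_\theta P_n+P_\theta^s$ with $P^s_\theta\perp P_n$. By Doob's theorem on densities of kernels (Dellacherie and Meyer, 1982, V.58), $\ell_\theta(\xi)$ can be chosen jointly measurable. Since $\mathbb E_\Pi[P_\theta]=P_n$, we may also assume $\mathbb E_\Pi[\ell_\theta(\xi)]\le1$ everywhere. Define
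$$
\begin{aligned}
\Phi_\xi(t)&\triangleq\mathbb E_\Pi\big[\tilde\phi(t,\ell_\theta(\xi))\big]+\phi(0)\big(1-\mathbb E_\Pi[\ell_\theta(\xi)]\big),\\
\Phi^*_\xi(u)&\triangleq\sup_{t\ge0}\{ut-\Phi_\xi(t)\}.
\end{aligned}\tag{3}
$$
For a dominated model, $\ell_\theta$ is the likelihood divided by the predictive density, and the second term of $\Phi_\xi$ vanishes. That term is needed for posteriors such as the Dirichlet process.

**Lemma 3.1.** *For every finite measure $Q=qP_n+Q^s$ with $Q^s\perp P_n$,*
$$I(Q)=\mathbb E_{P_n}[\Phi_\xi(q(\xi))]+\phi_\infty Q^s(\Xi).$$

The proof is in Appendix A.1. The posterior thus enters through one convex function of one variable at each data point.

### 3.2 Strong Duality for Arbitrary Models

**Property 3.2** (Non-degeneracy). $I$ is finite at two distinct distributions, and $f_x$ is integrable under at least one of them.

If this fails, then either every $\mathcal A_\epsilon$ has at most one element, or the supremum in (1) is always over the empty set. Our main result covers all remaining cases.

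**Theorem 3.3.** *Take any model, posterior and generator, and suppose Property 3.2 holds. Let*
$$
V_\epsilon(f_x)\triangleq\inf_{\substack{\gamma>0,\ \lambda\in\mathbb R\\ f_x\le\lambda+\gamma\phi_\infty\text{ on }\Xi}}\ \lambda+\gamma\epsilon+\gamma\,\mathbb E_{P_n}\Big[\Phi^*_\xi\Big(\frac{f_x(\xi)-\lambda}{\gamma}\Big)\Big].\tag{4}
$$
*Then $\mathcal R_\epsilon(f_x)=V_\epsilon(f_x)$ for every $\epsilon>\epsilon_{\min}$, where both sides may be $+\infty$. Equality also holds at $\epsilon=\epsilon_{\min}$ whenever $V_{\epsilon_{\min}}(f_x)<\infty$.*

The proof is in Appendix A.2. The constraint on $f_x$ is void when $\phi_\infty=\infty$. Since $\Phi_\xi^*$ is convex and non-decreasing, (4) is jointly convex in $(x,\gamma,\lambda)$ when $f_x$ is convex in $x$.

The proviso at $\epsilon_{\min}$ cannot be removed. Take the KL divergence, $f(\xi)=\xi$, and a posterior concentrated on one Student-t law with finite mean. Then $\mathcal R_0(f)$ is that mean, while $V_0(f)=\infty$.

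For the KL divergence, (4) simplifies through the geometric mean, as the identity of Heskes (1998) suggests.

**Corollary 3.4.** *Let $\phi(t)=t\ln t-t+1$. For any model and posterior, set*
$$g\triangleq\exp\mathbb E_\Pi[\ln\ell_\theta],\qquad G\triangleq-\ln\mathbb E_{P_n}[g].$$
*Then $\epsilon_{\min}=G$. If $G<\infty$, (2) holds with $\bar P=e^GgP_n$ for all $\epsilon>G$. It holds at $\epsilon=G$ if $\mathbb E_{\bar P}[e^{tf_x}]<\infty$ for some $t>0$.*

The proof is in Appendix A.3. In an exponential family, if $\eta$ and $A(\eta)$ are $\Pi$-integrable, then
$$\mathbb E_\Pi[\ln p(\xi\mid\eta)]=\ln p(\xi\mid\hat\eta)-\big(\mathbb E_\Pi[A(\eta)]-A(\hat\eta)\big).$$
Hence $\bar P=P_{\hat\eta}$, and we recover the theorem of Dellaporta et al. (2025a) without conjugacy.

### 3.3 The Minimum Tolerance Level

The smallest admissible tolerance solves a one-dimensional concave problem. The proof is in Appendix A.2.

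**Proposition 3.5.** *If $I$ is finite at two distinct distributions, then $\mathcal A_{\epsilon_{\min}}\neq\emptyset$ and*
$$\epsilon_{\min}=\max_{u\in\mathbb R,\ u\le\phi_\infty}\big\{u-\mathbb E_{P_n}[\Phi^*_\xi(u)]\big\}.$$

### 3.4 Computation in Closed Form

In (2) the posterior matters only through $(\hat\eta,G)$. We ask which other divergences allow such a compression. In this subsection $\phi$ is finite on $(0,\infty)$.

**Definition 3.6.** The *rank* of $\phi$ is the least $r$, possibly infinite, for which there are real functions $a_j,b_j$ with
$$\Gamma(t,p)\triangleq\tilde\phi(t,p)-\phi(t)-\tilde\phi(1,p)=\sum_{j=1}^ra_j(p)b_j(t)\qquad(t,p>0).\tag{5}$$
For the model of all positive distributions on $K$ points, an *$m$-dimensional summary* is a map $S$ from finitely supported posteriors to $\mathbb R^m$ with two properties. It is continuous in the weights when the atoms are fixed, and $S(\Pi)$ determines $\mathcal R_\epsilon(f)$ for all $\epsilon$ and $f$.

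**Theorem 3.7.** *For each $K\ge3$ the following are equivalent:*

*(a) a finite-dimensional summary exists;*

*(b) on $(0,\infty)$, $\phi(t)$ is a finite sum of terms $c\,t^z(\ln t)^k$ with $c,z\in\mathbb C$ and $k\in\{0,1,\dots\}$;*

*(c) the rank $r$ is finite.*

*In that case the least dimension of a summary lies between $Kr-2$ and $Kr+1$.*

The proof is in Appendix A.4. Under (b), expanding (3) expresses $\Phi_\xi$ through finitely many posterior moments of the form $\mathbb E_\Pi[\ell_\theta^z(\ln\ell_\theta)^k]$, provided $\ell_\theta>0$ and these moments exist. For a conjugate exponential family they follow from
$$\mathbb E_\Pi[p(\xi\mid\eta)^z]=h(\xi)^z\,\frac{Z(\tau+zs(\xi),\,\nu+z)}{Z(\tau,\nu)}\tag{6}$$
and its derivatives in $z$, inside the strip of absolute convergence.

### 3.5 Computation by Posterior Sampling

Without a closed form, we draw $\theta_1,\dots,\theta_N$ i.i.d. from $\Pi$ and replace $\Pi$ by their empirical measure. Denote the resulting objects by $I_N$, $\mathcal R^N_\epsilon$ and $\epsilon^N_{\min}$.

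The dual (4) then has a single expectation, under $\frac1N\sum_iP_{\theta_i}$, and still only two multipliers. Its integrand requires $N$ likelihood evaluations and a scalar concave maximisation. With $e_N\triangleq\sup_{Q\in\mathcal P(\Xi)}|I_N(Q)-I(Q)|$, we have
$$\mathcal R_{\epsilon-e_N}(f)\le\mathcal R^N_\epsilon(f)\le\mathcal R_{\epsilon+e_N}(f)\qquad\text{for all $\epsilon$ and all $f$.}\tag{7}$$

Let $B\triangleq\phi(0)+\phi_\infty$ be the divergence between mutually singular distributions, and call $\phi$ *bounded* if $B<\infty$. For bounded $\phi$, define
$$\psi(t)\triangleq\phi(0)+\phi_\infty t-\phi(t),\qquad
\Delta_N\triangleq\sup_{t>0}\frac{\psi(t)}{1+t+t\sqrt{N/\ln(1+t)}}.\tag{8}$$

**Theorem 3.8.** *Let $N\ge1$.*

*(i) If $\phi$ is bounded, then for every model and posterior,*
$$\mathbb E[e_N]\le26\,\Delta_N.$$
*With probability at least $1-\beta$, $e_N\le26\Delta_N+B\sqrt{\ln(1/\beta)/(2N)}$. Moreover, $\Delta_N\to0$.*

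*(ii) If $\phi$ is bounded, there is a model with finite $\Theta$ and $\Xi$ in which every estimator $\hat I$ based on $\theta_1,\dots,\theta_N$ satisfies*
$$\sup_\Pi\ \mathbb E\Big[\sup_Q|\hat I(Q)-I(Q)|\Big]\ge\frac{\Delta_N}{34}.$$

*(iii) If $\phi$ is unbounded, there are a two-point model and a distribution $Q$ for which every test of $I(Q)=0$ against $I(Q)=\infty$ from $N$ draws has worst-case error probability at least $1/2$.*

The proof is in Appendix A.5. Plain posterior sampling is therefore minimax optimal, up to an absolute constant, for every bounded divergence.

A concentrated posterior calls for a small tolerance, and then a relative guarantee is more useful than (7). As in (2), we specify the tolerance by its excess $\rho$ over the minimum.

**Theorem 3.9.** *Let $\phi$ be bounded and twice continuously differentiable near $1$, with $\phi''(1)>0$. There is a constant $C_\phi$, depending only on $\phi$, with the following property. For every model and posterior there is a random variable $\delta_N\ge0$ with $\mathbb E[\delta_N]\le C_\phi\Delta_N$ such that, whenever $\delta_N<1/2$,*
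$$\mathcal R_{\epsilon/(1+2\delta_N)}(f)\le\mathcal R^N_{\epsilon^N_{\min}+\rho}(f)\le\mathcal R_{\epsilon/(1-2\delta_N)}(f)$$
*for all $f$ and all $\rho\ge0$, where $\epsilon=\epsilon_{\min}+\rho$.*

The proof is in Appendix A.6.

### 3.6 The Worst-case Distribution

Suppose $(\gamma,\lambda)$ attains a finite value in (4), and put $u=(f_x-\lambda)/\gamma$. Let $Q\in\mathcal A_\epsilon$ integrate $f_x$. Lemma 3.1 gives
$$\frac{V_\epsilon(f_x)-\mathbb E_Q[f_x]}{\gamma}=(\epsilon-I(Q))+\mathbb E_{P_n}\big[\Phi_\xi(q)+\Phi^*_\xi(u)-uq\big]+\int(\phi_\infty-u)\,dQ^s.$$
All three terms are non-negative. Hence $Q$ is a worst-case distribution exactly when $I(Q)=\epsilon$, $q(\xi)\in\partial\Phi_\xi^*(u(\xi))$ for $P_n$-almost every $\xi$, and $Q^s$ is carried by $\{u=\phi_\infty\}$.

## 4. Examples

**A model outside the exponential family.** Let demand be uniform on $[0,\theta]$, with a Pareto posterior of scale $\theta_0$ and shape $a$. Corollary 3.4 gives (2) with $G=1/a$ and $\bar P$ uniform on $[0,\theta_0]$.

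**Hellinger.** For $\phi(t)=(\sqrt t-1)^2$ we have $\Phi_\xi(t)=t-2m(\xi)\sqrt t+1$, where $m=\mathbb E_\Pi[\sqrt{\ell_\theta}]$. Thus $\Phi_\xi^*(u)=m^2/(1-u)-1$ for $u<1$. Suppose $f_x$ is bounded above and $\epsilon_{\min}<\epsilon<2$. Substituting $y=\lambda+\gamma$ in (4) and minimising over $\gamma$ gives
$$\mathcal R_\epsilon(f_x)=\inf_{y>\sup f_x}\ y-\frac{(1-\epsilon/2)^2}{\mathbb E_{P_n}\big[m^2/(y-f_x)\big]}.$$
For conjugate exponential families, (6) supplies $m$.

**Total variation.** For $\phi(t)=|t-1|/2$, the right derivative of $\Phi_\xi$ is $\Pi(\ell_\theta(\xi)\le t)-1/2$. The worst-case density $q(\xi)$ is therefore a posterior quantile of $\ell_\theta(\xi)$ at level $1/2+u(\xi)$. It is zero where this level is negative.

**Ranks and rates.** Table 1 lists common divergences. The finite ranks follow by expanding (5). The last two ranks are infinite because $\phi(e^z)$ does not extend to an entire function. For the rates, (8) gives $\Delta_N\asymp N^{-1/2}$ whenever $0<\psi(t)\le C\sqrt t$ for all $t>0$. In the Cressie–Read case, $\psi(t)=t^\alpha/(\alpha(1-\alpha))$.

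*Table 1. Rank and model-free sampling rate.*

| Divergence | Rank | Order of $\Delta_N$ |
|---|---|---|
| KL, reverse KL, $\chi^2$ | 1 | none (unbounded) |
| Jeffreys | 2 | none (unbounded) |
| Cressie–Read, $0<\alpha<1$ (Hellinger: $\alpha=1/2$) | 1 | $N^{-\min(\alpha,1/2)}$ |
| Total variation | $\infty$ | $N^{-1/2}$ |
| Jensen–Shannon | $\infty$ | $N^{-1/2}$ |

## 5. Discussion

Strong duality for Bayesian ambiguity sets needs neither the exponential family nor the KL divergence. The divergence does govern how the dual can be evaluated: combinations of powers and logarithms admit finite summaries, and bounded divergences admit model-free sampling.

Three limitations remain. For unbounded divergences, including KL, the dual is exact but any sampling rate must depend on the model or posterior. For bounded divergences and $\epsilon>\epsilon_{\min}$, the risk is finite only if the cost is bounded above, although (7) persists after adding any fixed moment constraints. Finally, our rates concern independent draws of $\theta$. We have not analysed Markov chain draws or the further error from sampling $\xi$.

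# Supplementary Material

Appendices A.1–A.3 prove the duality results, A.4 treats closed forms, and A.5–A.6 treat sampling.

## A. Proofs

### A.1 Proof of Lemma 3.1

Let $E$ be a $P_n$-null set carrying $Q^s$. Since $\mathbb E_\Pi[P_\theta(E)]=0$, the measures $P_n$, $Q^s$ and $P^s_\theta$ are mutually singular for almost every $\theta$. Using their sum as the dominating measure,
$$d_\phi(Q\|P_\theta)=\mathbb E_{P_n}[\tilde\phi(q,\ell_\theta)]+\phi_\infty Q^s(\Xi)+\phi(0)\big(1-\mathbb E_{P_n}[\ell_\theta]\big).$$
Integrate over $\theta$ and apply Tonelli's theorem. ∎

### A.2 Proofs of Theorem 3.3 and Proposition 3.5

Write $f=f_x$. Each $\Phi_\xi$ is non-negative and convex, and is lower semicontinuous by Fatou's lemma. Convexity gives $\tilde\phi(t+s,p)\le\tilde\phi(t,p)+s\phi_\infty$, so
$$I(Q+s\delta_z)\le I(Q)+s\phi_\infty\qquad(s\ge0,\ z\in\Xi).\tag{9}$$
Let $\mathcal M$ be the convex set of finite measures that integrate $f$ and have finite $I$. Property 3.2 provides distributions $Q_0\in\mathcal M$ and $Q_1\ne Q_0$ with $I(Q_1)<\infty$.

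**Step 1: the Lagrangian.** Define
$$L(\gamma,\lambda)\triangleq\sup_{Q\in\mathcal M}\Big\{\int(f-\lambda)\,dQ-\gamma I(Q)\Big\}.$$
For $\gamma>0$ put $H=\gamma\Phi^*_\xi((f-\lambda)/\gamma)$. Its expectation is well defined, because $H\ge(f-\lambda)q_0-\gamma\Phi_\xi(q_0)$, where $q_0$ is the density of the absolutely continuous part of $Q_0$. We claim that
$$L(\gamma,\lambda)=\begin{cases}\mathbb E_{P_n}[H]&\text{if }f\le\lambda+\gamma\phi_\infty\text{ on }\Xi,\\+\infty&\text{otherwise.}\end{cases}\tag{10}$$

If the constraint fails at $z$, apply (9) to $Q_0+s\delta_z$ and let $s\to\infty$. If it holds, Lemma 3.1 shows that deleting $Q^s$ cannot lower the objective, so it remains to optimise over densities.

We use the interchange theorem (Rockafellar and Wets, 1998, Corollary 14.34 and Theorem 14.60). For a complete $\sigma$-finite $\mu$ and a jointly measurable $F$ that is lower semicontinuous in $t$, it states that
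$$\inf_{q\in L^1(\mu)}\int F(\xi,q(\xi))\,d\mu=\int\inf_tF(\xi,t)\,d\mu$$
whenever the left side is below $+\infty$. Take $\mu$ to be the completion of $(1+|f|)P_n$. Take $F=(\gamma\Phi_\xi(t)-(f-\lambda)t)/(1+|f|)$ for $t\ge0$ and $F=+\infty$ for $t<0$. The integral is finite at $q_0$, and (10) follows.

Thus $V_\epsilon(f)=\inf_{\gamma>0,\lambda}\{\lambda+\gamma\epsilon+L(\gamma,\lambda)\}$. In particular $\mathcal R_\epsilon(f)\le V_\epsilon(f)$.

**Step 2: an interior point.** By Lemma 3.1, $I(Q)$ is the total mass of the measure $\iota_Q=\Phi_\xi(q)P_n+\phi_\infty Q^s$. For finite measures $Q,Q'$ and a Borel set $E$,
$$I(Q|_E+Q'|_{E^c})=\iota_Q(E)+\iota_{Q'}(E^c).\tag{11}$$
Since $Q_1\neq Q_0$, there are Borel sets $E_\pm$ on which $f$ is bounded and $\pm(Q_1-Q_0)(E_\pm)>0$. The measures $Q_\pm=Q_1|_{E_\pm}+Q_0|_{E_\pm^c}$ lie in $\mathcal M$, and $Q_-(\Xi)<1<Q_+(\Xi)$.

Fix $\epsilon>\epsilon_{\min}$ and a distribution $Q$ with $I(Q)<\epsilon$. The measures $Q|_{\{|f|\le k\}}+Q_0|_{\{|f|>k\}}$ lie in $\mathcal M$. As $k\to\infty$, their masses tend to $1$ and, by (11), their values of $I$ tend to $I(Q)$. Mixing with $Q_+$ or $Q_-$, with weight tending to zero, restores mass one.

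Hence $\mathcal M$ contains a distribution with $I<\epsilon$. Mixing this distribution with $Q_\pm$ shows that the concave function
$$v(e,m)\triangleq\sup\Big\{\int f\,dQ:Q\in\mathcal M,\ I(Q)\le e,\ Q(\Xi)=m\Big\}$$
exceeds $-\infty$ in a neighbourhood of $(\epsilon,1)$.

**Step 3: duality above the minimum.** If $v(\epsilon,1)=\mathcal R_\epsilon(f)$ is $+\infty$, Step 1 gives equality. Otherwise $v$ has a supergradient $(\gamma,\lambda)$ at $(\epsilon,1)$, and $\gamma\ge0$ by monotonicity. For every $Q\in\mathcal M$,
$$\int f\,dQ\le v(I(Q),Q(\Xi))\le\mathcal R_\epsilon(f)+\gamma(I(Q)-\epsilon)+\lambda(Q(\Xi)-1).$$
That is, $\lambda+\gamma\epsilon+L(\gamma,\lambda)\le\mathcal R_\epsilon(f)$. If $\gamma=0$, use $L(\gamma',\lambda)\le L(0,\lambda)$ and let $\gamma'\downarrow0$. In both cases $V_\epsilon(f)\le\mathcal R_\epsilon(f)$.

**Step 4: minimising sequences.** Let $Q^{(k)}$ be distributions with $I(Q^{(k)})\to\epsilon_{\min}$, and let $q_k$ be the densities of their absolutely continuous parts. By Komlós (1967), every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Passing to these means and using convexity of $I$, we may assume $q_k\to q$ almost everywhere. Put $w=1-\mathbb E_{P_n}[q]\ge0$.

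Let $a=0$ or $0<a<\phi_\infty$. Then $c_a\triangleq\sup_t\{at-\phi(t)\}$ lies in $[0,\infty)$, and (3) gives $\Phi_\xi(t)-at\ge-c_a$. Fatou's lemma and Lemma 3.1 yield
$$\mathbb E_{P_n}[\Phi_\xi(q)-aq]\le\liminf_k\mathbb E_{P_n}[\Phi_\xi(q_k)-aq_k]\le\epsilon_{\min}-a.$$
Taking the supremum over $a$ gives $\mathbb E_{P_n}[\Phi_\xi(q)]+\phi_\infty w\le\epsilon_{\min}$. By (9),
$$qP_n+w\delta_z\in\mathcal A_{\epsilon_{\min}}\qquad\text{for every }z\in\Xi.\tag{12}$$

**Step 5: duality at the minimum.** Let $V=V_{\epsilon_{\min}}(f)<\infty$. By weak duality we may assume $V>-\infty$. For $e>\epsilon_{\min}$, Step 3 gives $\mathcal R_e(f)=V_e(f)\ge V$. We can therefore choose the sequence of Step 4 in $\mathcal M$ with $\liminf_k\mathbb E_{Q^{(k)}}[f]\ge V$. Cesàro means preserve this property.

Suppose $\phi_\infty<\infty$. Dual feasibility implies $\bar f\triangleq\sup f<\infty$. Fatou's lemma gives $\mathbb E_{P_n}[(\bar f-f)q]\le\bar f-V$. So $fq$ is integrable and $\mathbb E_{P_n}[fq]+w\bar f\ge V$. Letting $f(z)\to\bar f$ in (12) gives $\mathcal R_{\epsilon_{\min}}(f)\ge V$.

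Suppose $\phi_\infty=\infty$. Then $Q^{(k)}=q_kP_n$, $w=0$ and $\mathbb E_{P_n}[\Phi_\xi(q)]=\epsilon_{\min}$. Choose $(\gamma,\lambda)$ for which $H$ is integrable. Apply Fatou's lemma to the non-negative functions $H+\gamma\Phi_\xi(q_k)-(f-\lambda)q_k$:
$$\mathbb E_{P_n}\big[H+\gamma\Phi_\xi(q)-(f-\lambda)q\big]\le\mathbb E_{P_n}[H]+\gamma\epsilon_{\min}+\lambda-V.$$
Hence $fq$ is integrable and $\mathbb E_{P_n}[fq]\ge V$. This proves Theorem 3.3.

**Step 6: Proposition 3.5.** Take $f=0$. Attainment is (12). For every $u$,
$$\sup_{Q\in\mathcal M}\{uQ(\Xi)-I(Q)\}\ge u-\epsilon_{\min}.$$
The convex function $m\mapsto\inf\{I(Q):Q(\Xi)=m\}$ is finite near $1$ by Step 2. It therefore has a subgradient $u$ at $1$, and for this $u$ equality holds. Evaluating the supremum by (10) with $(\gamma,\lambda)=(1,-u)$ gives the formula. ∎

### A.3 Proof of Corollary 3.4

Jensen's inequality gives $0\le g\le1$. By (3), $\Phi_\xi(t)=t\ln(t/g)-t+1$ and $\Phi_\xi^*(u)=ge^u-1$. If $G=\infty$, then $g=0$ almost everywhere and $I=\infty$ on $\mathcal P(\Xi)$. Otherwise Lemma 3.1 gives $I(Q)=d_{\rm KL}(Q\|\bar P)+G$, so $\epsilon_{\min}=G$.

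If $\bar P$ is a point mass, (2) is immediate. If not, condition $\bar P$ on two disjoint sets of positive probability on which $f_x$ is bounded. This verifies Property 3.2. The objective in (4) is
$$\lambda+\gamma\epsilon+\gamma\big(e^{-\lambda/\gamma-G}\,\mathbb E_{\bar P}[e^{f_x/\gamma}]-1\big).$$
Minimising over $\lambda$ gives the objective in (2), which is finite for some $\gamma$ under the MGF condition. Theorem 3.3 now applies. ∎

### A.4 Proof of Theorem 3.7

We start with a standard Pexider-type lemma.

**Lemma A.1.** *Let $K\ge3$ and let $h_1,\dots,h_K$ be continuous on $(0,1)$. If $\sum_kh_k(q_k)$ is constant on the open simplex, then the $h_k$ are affine with a common slope.*

*Proof.* Let $k\ne l$ and $y,z,s>0$ with $y+z+s<1$. Moving mass $s$ between coordinates $k$ and $l$ gives
$$h_k(y+s)-h_k(y)=h_l(z+s)-h_l(z).$$
Taking $z$ small shows that the left side does not depend on $y$. By continuity $h_k$ is affine, and the same identity equates the slopes. ∎

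Let $F_p=d_\phi(\cdot\|p)$, restricted to the open simplex, and let $d$ be the affine dimension of the family $\{F_p\}$.

For a finitely supported posterior, $I$ is convex and lower semicontinuous, so it is determined by its values on the open simplex. The sets $\mathcal A_\epsilon$ are closed and convex, with support functions $\mathcal R_\epsilon$. Knowing all worst-case risks is therefore equivalent to knowing $\mathbb E_\Pi[F_p]$.

If $k+1$ of the $F_p$ are affinely independent, any summary is a continuous injection from the $k$-dimensional simplex of their weights into $\mathbb R^m$. Invariance of domain gives $k\le m$. Hence
$$m\ge d.\tag{13}$$

**(a) ⇒ (b).** By (13), $d<\infty$. Fix $c_1,\dots,c_{d+2}>0$ and $T>\max_i1/c_i$. Choose positive distributions $p^{(i)}$ with first coordinates $1/(Tc_i)$. The $d+2$ functions $F_{p^{(i)}}$ are linearly dependent. By Lemma A.1, applied to the first coordinate with $t=Tq_1$, some non-trivial combination of the $\phi(c_it)$ is affine on $(0,T)$.

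The coefficient vectors with this property form a non-zero subspace of $\mathbb R^{d+2}$ that decreases with $T$. These subspaces stabilise, so one non-trivial combination is affine on $(0,\infty)$. The dilates of $\phi$ thus span a space of dimension at most $d+3$, and so do the translates of $u\mapsto\phi(e^u)$.

A continuous function on $\mathbb R$ whose translates span a finite-dimensional space is a finite sum of terms $cu^ke^{zu}$ (Anselone and Korevaar, 1964). This is (b).

**(b) ⇒ (c).** Expand each term $t^zp^{1-z}(\ln t-\ln p)^k$ of $\tilde\phi$ and take real parts.

**(c) ⇒ (a).** For positive distributions $p,q$, define $\mathbf a(p)=(a_j(p_k))_{j,k}$ and $\mathbf b(q)=(b_j(q_k))_{j,k}$ in $\mathbb R^{Kr}$. Then
$$F_p(q)=\sum_k\phi(q_k)+\sum_k\tilde\phi(1,p_k)+\langle\mathbf a(p),\mathbf b(q)\rangle.\tag{14}$$
The posterior means of $\sum_k\tilde\phi(1,p_k)$ and of $\mathbf a(p)$ form a summary of dimension $Kr+1$.

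**The lower bound.** In a minimal representation (5), the $a_j$ are linearly independent, and so are the $b_j$. Each is therefore a linear combination of sections of $\Gamma$. So each vanishes at $1$ and, by (b), is real analytic on $(0,\infty)$. No non-trivial combination of the $a_j$, or of the $b_j$, is constant on $(0,1)$.

Consider the space of vectors $c$ for which $\langle c,\mathbf b(\cdot)\rangle$ is constant. Lemma A.1 assigns each such $c$ a common slope, linearly in $c$, and slope zero forces $c=0$. This space therefore has dimension at most one.

The same holds for $\mathbf a$, so the differences $\mathbf a(p)-\mathbf a(p')$ span a space of dimension at least $Kr-1$. By (14), the differences $F_p-F_{p'}$ span, modulo constants, a space of dimension at least $Kr-2$. Now apply (13). ∎

### A.5 Proof of Theorem 3.8

We use symmetrisation, the bounded differences inequality and Gaussian comparison as in Vershynin (2018). Throughout, $\sigma_i$ are independent uniform signs. The map $(Q,P)\mapsto d_\phi(Q\|P)$ is Borel and $\mathcal P(\Xi)$ is standard Borel, so the suprema over $Q$ in our upper bounds are universally measurable.

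Define
$$\kappa(t,b)\triangleq\frac{t}{\sqrt{\ln(1+t/b)}},\qquad W(t,b)\triangleq t+b+\sqrt N\,\kappa(t,b),$$
with $\kappa=0$ when $tb=0$. Both functions are homogeneous of degree one. The identity
$$\kappa(t,b)^2=t\int_0^1b^{1-s}(b+t)^s\,ds$$
shows that $\kappa^2$ is continuous, non-decreasing in $t$, concave in $b$, and at least $tb$. The following one-dimensional estimate will be applied separately at each data point.

**Lemma A.2.** *Let $b_1,\dots,b_N\ge0$ have average $\bar b$. Let $a_i:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $a_i(t)\le W(t,b_i)$. Then*
$$\mathbb E\sup_{t\ge0}\Big\{\Big|\frac1N\sum_i\sigma_ia_i(t)\Big|-9t\Big\}\le4\bar b.$$

*Proof.* The case $\bar b=0$ is immediate, so by homogeneity assume $\bar b=1$. Put
$$c_i(t)=\min\Big\{\frac{a_i(t)}N,\frac{\kappa(t,b_i)}{\sqrt N}\Big\},\qquad X(t)=\sum_i\sigma_ic_i(t),\qquad s(t)^2=\sum_ic_i(t)^2.$$
Since $0\le a_i/N-c_i\le(t+b_i)/N$, it suffices to prove $\mathbb E\sup_t\{|X(t)|-8t\}\le3$. Concavity gives $s(t)\le\kappa(t,1)$.

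Let $Y_T=\sup_{t\le T}|X(t)|$. Replacing the signs by standard Gaussians bounds $\mathbb E[Y_T]$ at the cost of a factor $\sqrt{\pi/2}$. Removing the absolute value costs a factor $2$, because $c_i(0)=0$.

The $c_i$ are non-negative and non-decreasing, so $\sum_i(c_i(t)-c_i(t'))^2\le s(t)^2-s(t')^2$ for $t'\le t$. The Gaussian increments thus have variance at most those of Brownian motion at times $s(t)^2$. By the Sudakov–Fernique inequality, the expected Gaussian supremum is at most the Brownian one, which is $\sqrt{2/\pi}\,s(T)$. Therefore
$$\mathbb E[Y_T]\le2s(T).$$

Changing $\sigma_i$ changes $Y_T$ by at most $2c_i(T)$, so $\Pr(Y_T>\mathbb E[Y_T]+y)\le e^{-y^2/(2s(T)^2)}$. For $T\ge2$ we have $s(T)\le T/\sqrt{\ln(1+T)}\le T$. Hence
$$\mathbb E(Y_T-4T)_+\le\int_{2T}^\infty e^{-y^2/(2s(T)^2)}\,dy\le\frac{s(T)^2}{2T}e^{-2T^2/s(T)^2}\le\frac{T}{2(1+T)^2}\le\frac1{2T}.$$
Splitting $[1,\infty)$ into dyadic intervals gives
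$$\mathbb E\sup_t\{|X(t)|-8t\}\le\mathbb E[Y_1]+\sum_{j\ge1}\mathbb E(Y_{2^j}-4\cdot2^j)_+\le\frac2{\sqrt{\ln2}}+\frac12<3.\qquad∎$$

**Part (i).** We may assume $B>0$. The function $\psi$ is continuous, concave and non-decreasing, with $\psi(0)=0$, $\psi(1)=B$ and $\psi(t)/t\to0$ as $t\to\infty$. Thus $\psi(t)/(1+t)$ vanishes at both ends of $(0,\infty)$. Since $W(t,1)\to\infty$ locally uniformly as $N\to\infty$, we get $\Delta_N\to0$.

Put $\tilde\psi(t,p)=p\psi(t/p)$ and $\tilde\psi(t,0)=0$. This function is concave and non-decreasing in each argument. For distributions $Q$ and $P$,
$$d_\phi(Q\|P)=B-\int\tilde\psi(q,p)\,d\mu\in[0,B],\qquad\text{and}\qquad\tilde\psi\le\Delta_NW.\tag{15}$$

Given the draws, let $\mu=\frac1N\sum_iP_{\theta_i}$ and $p_i=dP_{\theta_i}/d\mu$, so that the $p_i$ average to one. Let $q$ be the density of the part of $Q$ that is absolutely continuous with respect to $\mu$. The singular part contributes nothing to the integral in (15). Symmetrising the functions $\theta\mapsto B-d_\phi(Q\|P_\theta)$ gives
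$$\mathbb E[e_N]\le2\,\mathbb E\sup_Q\Big|\int\frac1N\sum_i\sigma_i\tilde\psi(q,p_i)\,d\mu\Big|.$$
Define
$$U(\xi)=\sup_{t\ge0}\Big\{\Big|\frac1N\sum_i\sigma_i\tilde\psi(t,p_i(\xi))\Big|-9\Delta_Nt\Big\}.$$
Since $\int q\,d\mu\le1$, the supremum over $Q$ is at most $9\Delta_N+\int U\,d\mu$. Lemma A.2 and (15) give $\mathbb E_\sigma[U(\xi)]\le4\Delta_N$. Hence $\mathbb E[e_N]\le26\Delta_N$. Changing one draw changes $e_N$ by at most $B/N$, which gives the tail bound.

**Part (ii).** Let $h_k=\max\{\psi(1/k),\,2^{1-k}\psi(2^{k-1})\}$. We first show that
$$\Delta_N\le\sqrt2\max_{1\le k\le N}h_k\sqrt{k/N}.\tag{16}$$
Recall that $\psi$ is non-decreasing and $\psi(t)/t$ is non-increasing. There are four ranges of $t$.

- If $t\le1/N$, then $\psi(t)\le h_N$ and $W(t,1)\ge1$.
- If $1/N<t\le1$, take $k=\lfloor1/t\rfloor$. Then $\psi(t)\le h_k$ and $W(t,1)\ge\sqrt{Nt}\ge\sqrt{N/(2k)}$.
- If $2^{k-1}\le t<2^k$ with $1\le k\le N$, then $\psi(t)\le th_k$ and $W(t,1)\ge t\sqrt{N/(2k)}$.
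- If $t\ge2^N$, then $\psi(t)\le th_N$ and $W(t,1)\ge t$.

This proves (16). Fix a maximising $k$ and let $\Theta=\{1,\dots,k\}\times\{\pm1\}$. We choose the model, and distributions $Q_u$ indexed by $u\in\{\pm1\}^k$, according to which term attains $h_k$.

- If $h_k=\psi(1/k)$, let $\Xi=\Theta$ and $P_\theta=\delta_\theta$. Let $Q_u$ be uniform on $\{(j,u_j):j\le k\}$.
- Otherwise, let $\Xi=\{\pm1\}^k$, let $P_{(j,s)}$ be uniform on $\{\xi:\xi_j=s\}$, and let $Q_u=\delta_u$.

In both cases (15) gives $d_\phi(Q_u\|P_{(j,s)})=B-h_k\mathbf 1\{u_j=s\}$.

Put $\omega=\frac14\sqrt{k/N}$ and $\Pi_v(j,s)=(1+\omega sv_j)/(2k)$ for $v\in\{\pm1\}^k$. Under $\Pi_v$,
$$I(Q_u)-I(Q_v)=h_k\,\omega\,\mathrm{Ham}(u,v)/k,$$
where Ham is the Hamming distance. If $\hat v$ minimises $u\mapsto\hat I(Q_u)$, then
$$h_k\,\omega\,\mathrm{Ham}(\hat v,v)/k\le2\sup_Q|\hat I(Q)-I(Q)|.$$

For $v,v'$ that differ in one coordinate,
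$$d_{\rm KL}(\Pi_v^{\otimes N}\|\Pi_{v'}^{\otimes N})=\frac{N\omega}k\ln\frac{1+\omega}{1-\omega}\le\frac{2N\omega^2}{k(1-\omega)}\le\frac16.$$
By Pinsker's inequality the total variation distance is below $1/3$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives
$$\max_v\mathbb E_v[\mathrm{Ham}(\hat v,v)]\ge\tfrac k2\big(1-\tfrac13\big)=\tfrac k3.$$
For the maximising $v$, the expected error is at least $h_k\omega/6$. By (16), this is at least $\Delta_N/(24\sqrt2)\ge\Delta_N/34$.

**Part (iii).** Take $\Xi=\Theta=\{0,1\}$, $P_\theta=\delta_\theta$ and $Q=\delta_0$. Then $I(Q)=0$ if $\Pi(\{1\})=0$, and $I(Q)=\infty$ if $\Pi(\{1\})=\beta>0$. The two laws of the draws are within $N\beta$ in total variation, so the two error probabilities of any test sum to at least $1-N\beta$. Let $\beta\downarrow0$. ∎

### A.6 Proof of Theorem 3.9

Below, $C$ denotes constants that depend only on $\phi$. Write $\mathsf H^2(Q,P)=\int(\sqrt q-\sqrt p)^2d\mu$. Taylor's theorem near $1$ and convexity elsewhere give $(\sqrt t-1)^2\le C\phi(t)$, so $\mathsf H^2\le Cd_\phi$.

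We may assume that $\Xi$ has at least two points. Let $P_*$ minimise $I$, using Proposition 3.5. If $\epsilon_{\min}=0$, then $P_\theta=P_*$ almost surely and $\delta_N=0$ works. Assume $\epsilon_{\min}>0$. Comparison with $d_\phi$ and the triangle inequality through $P_\theta$ give
$$\mathbb E_\Pi[\mathsf H^2(P_*,P_\theta)]\le C\epsilon_{\min},\qquad\mathsf H^2(Q,P_*)\le CI(Q).\tag{17}$$
Define
$$c_N=I_N(P_*)-I(P_*),\qquad\delta_N=\sup_Q\frac{|I_N(Q)-c_N-I(Q)|}{I(Q)}.$$

If $\delta_N<1/2$, taking infima in $(1-\delta_N)I\le I_N-c_N\le(1+\delta_N)I$ gives $|\epsilon_{\min}^N-c_N-\epsilon_{\min}|\le\delta_N\epsilon_{\min}$. Therefore
$$(1-2\delta_N)I\le I_N-\epsilon^N_{\min}+\epsilon_{\min}\le(1+2\delta_N)I.$$
This nests the three ambiguity sets in the theorem. It remains to bound $\mathbb E[\delta_N]$.

**Step 1: a pointwise bound.** Fix a number $p_*\ge0$. For $q,p\ge0$ put
$$\Lambda(q,p)=\tilde\psi(q,p)-\tilde\psi(p_*,p)-\tilde\psi(q,p_*)+\tilde\psi(p_*,p_*),$$
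and let $t=(\sqrt q-\sqrt{p_*})^2$ and $b=(\sqrt p-\sqrt{p_*})^2$. We claim that
$$|\Lambda(q,p)|\le C\Delta_NW(t,b).\tag{18}$$
For $p_*=0$ this is (15), and for $tb=0$ the left side vanishes. Otherwise scale so that $p_*=1$. Let $\bar q=\max(q,1)$, $\bar p=\max(p,1)$, $u=\sqrt{t/\bar q}$ and $v=\sqrt{b/\bar p}$, so that $u,v\in(0,1]$.

For $p'\in\{p,1\}$, the two increments $\tilde\psi(q,p')-\tilde\psi(1,p')$ have the same sign. By concavity, each has absolute value at most $(|q-1|/\bar q)\,\tilde\psi(\bar q,\bar p)\le2u\,\tilde\psi(\bar q,\bar p)$. The same argument applies in the other variable, so
$$|\Lambda|\le2\min(u,v)\,\tilde\psi(\bar q,\bar p).$$

Choose $\eta>0$ small, depending only on $\phi$. If $\max(u,v)\ge\eta$, then $\min(u,v)\le uv/\eta$. If $\max(u,v)<\eta$, the mixed derivative of $\tilde\psi$ is bounded on the rectangle with corners $(1,1)$ and $(q,p)$. In that case $|\Lambda|\le C|q-1||p-1|\le Cuv$, while $\tilde\psi(\bar q,\bar p)\ge B>0$. In both cases,
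$$|\Lambda|\le Cuv\,\tilde\psi(\bar q,\bar p)\le C\Delta_N\,uv\,W(\bar q,\bar p).$$

It now suffices to show $uvW(\bar q,\bar p)\le4W(t,b)$.

- If $u\ge1/2$, then $uv\bar q\le2t$. Also $2u/v\ge1$, so $\ln(1+t/b)\le(2u/v)^2\ln(1+\bar q/\bar p)$. This gives $uv\,\kappa(\bar q,\bar p)\le2\kappa(t,b)$.
- If $u<1/2$, then $\bar q\le4\le4\bar p$, so $uv\bar q\le2\sqrt{tb}\le t+b$. Since $\ln(1+z)\ge z/4$ on $[0,4]$, we also have $uv\,\kappa(\bar q,\bar p)\le2\sqrt{tb}\le2\kappa(t,b)$.

By symmetry $uv\bar p\le2(t+b)$. Adding the three bounds proves (18).

**Step 2: summing over the data space.** The right derivative of $\Lambda(\cdot,p)$ at $q>0$ is $\psi'(q/p)-\psi'(q/p_*)$, with $\psi'(\infty)=0$. It does not change sign as $q$ varies, and $\Lambda(p_*,p)=0$. So on each of the ranges $q\ge p_*$ and $q\le p_*$, the function $\Lambda(\cdot,p)$ has constant sign, and $|\Lambda|$ is continuous and non-decreasing in $t$. On the second range, extend it as a constant for $t>p_*$.

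Given the draws, let $\mu=P_*+\sum_iP_{\theta_i}$. Let $p_*$ and $p_i$ be the densities of $P_*$ and $P_{\theta_i}$, and put $\bar b=\frac1N\sum_i(\sqrt{p_i}-\sqrt{p_*})^2$. At each $\xi$, apply Lemma A.2 on both ranges, using (18) and absorbing the constant signs into the $\sigma_i$. We obtain $U(\xi)\ge0$ with $\mathbb E_\sigma[U]\le8\bar b$ and
$$\Big|\frac1N\sum_i\sigma_i\Lambda(q,p_i)\Big|\le C\Delta_N\big(9(\sqrt q-\sqrt{p_*})^2+U\big)\qquad\text{for all }q\ge0.\tag{19}$$

Let $J_Q(P)=d_\phi(Q\|P)-d_\phi(P_*\|P)-d_\phi(Q\|P_*)$. Then
$$I_N(Q)-c_N-I(Q)=\frac1N\sum_iJ_Q(P_{\theta_i})-\mathbb E_\Pi[J_Q(P_\theta)].$$
By (15), $J_Q(P_{\theta_i})=-\int\Lambda(q,p_i)\,d\mu$, where $q$ is the density of the absolutely continuous part of $Q$. Symmetrise the uniformly bounded functions $J_Q/I(Q)$ and integrate (19). Using $I(Q)\ge\epsilon_{\min}$ and then (17),
$$\mathbb E[\delta_N]\le C\Delta_N\left(9\sup_Q\frac{\mathsf H^2(Q,P_*)}{I(Q)}+\frac{8\,\mathbb E_\Pi[\mathsf H^2(P_*,P_\theta)]}{\epsilon_{\min}}\right)\le C_\phi\Delta_N.\qquad∎$$
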